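# Spectral Compressive Sensing without Coherence Inhibition: Off-Grid Recovery from On-Grid Isometry

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sums of a few sinusoids with arbitrary frequencies are not sparse in any fixed discrete Fourier transform (DFT) frame. The spectral compressive sensing theorem of Duarte and Baraniuk therefore covers only frequencies that lie on a grid and are mutually incoherent. Later results relax these restrictions for particular random matrices, or under hypotheses on lifted matrices. In this paper we remove both restrictions under a deterministic isometry hypothesis on the grid alone. Suppose that a matrix preserves, up to a distortion $\kappa$, the norms of all signals that are $s$-sparse in a DFT frame of redundancy at least two, where $s\ge C\kappa^2K\log(2K)$. We show that an iterative algorithm, whose steps are convex programs of polynomial size, then recovers every sum of $K$ sinusoids, on or off the grid and with no separation. The algorithm converges geometrically and is stable to noise. For bounded distortion, the order $s$ is within a factor $O(\log 2K)$ of the order needed by any decoder. If the hypothesis also covers damped sinusoids, then $s=O(\kappa^2K)$ suffices, and damped signals are recovered too.

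*Keywords:* compressive sensing, spectral estimation, redundant frames, restricted isometry, adaptive filtering

## 1. Introduction

In *compressive sensing* (CS) [1, 2], a signal $\mathbf x\in\mathbb C^N$ is estimated from $M<N$ noisy measurements $\mathbf y=\Phi\mathbf x+\mathbf n$. For signals that are sparse in an orthonormal basis, the theory rests on a deterministic principle. If $\Phi$ nearly preserves the norms of sparse signals, then an efficient algorithm recovers them, regardless of how $\Phi$ was produced.

We study the *frequency-sparse* signals

$$\mathbf x[n]=\sum_{k=1}^K a_ke^{j\omega_kn},\qquad 0\le n<N,\tag{1}$$

with $a_k\in\mathbb C$ and $\omega_k\in\mathbb R$. Duarte and Baraniuk [3] represent such signals in a redundant DFT frame $\Psi(c)$ and inhibit pairs of frame elements whose coherence exceeds a level $\nu$. Their main theorem assumes a restricted isometry property (RIP) of order $3K$, with constant below $0.1$, for this inhibited model. It states that spectral iterative hard thresholding obeys

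$$\|\mathbf x-\widehat{\mathbf x}_i\|_2\le 2^{-i}\|\theta\|_2+4\|\mathbf n\|_2\tag{2}$$

for signals $\mathbf x=\Psi(c)\theta$ in the model. The frequencies must thus lie on the grid, and the accompanying measurement bound requires $(K-1)\nu\le1/16$.

Subsequent work handles off-grid and closely spaced frequencies for specific random ensembles, or under an RIP for lifted low-rank matrices [4, 5, 6, 7, 8, 9]. When only an RIP for the frame is assumed, the guarantees known to us either leave an error due to spectral leakage [10] or presuppose a near-optimal sparse approximation oracle [11, 12]. We know of no efficient oracle of this kind for arbitrary supports, even on the grid.

We establish the deterministic principle for all signals (1). Let $c\ge2$, and suppose that

$$\alpha\|\mathbf h\|_2\le\|\Phi\mathbf h\|_2\le\beta\|\mathbf h\|_2$$

for every $\mathbf h$ that is $s$-sparse in $\Psi(c)$, where $C(\beta/\alpha)^2K\log(2K)\le s\le N$. Theorem 1 gives an algorithm with

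$$\|\mathbf x-\widehat{\mathbf x}_i\|_2\le3^{-i}\|\mathbf x\|_2+\frac3\alpha\|\mathbf n\|_2 .\tag{3}$$

No condition is placed on the frequencies or amplitudes, and the absolute constant $C$ does not depend on $N$ or $c$. Any isometry constant below one is allowed. For the constant $0.1$, the noise factor is less than $3.2$.

Our hypothesis differs from that of [3] in two ways. It includes clustered supports, which is necessary for (3). Its order also carries a factor $\log(2K)$, which we can remove only when damped sinusoids are included in the hypothesis (Theorem 2).

The main idea is to replace projection onto the model by a task that convex programming can solve. Given a vector at Euclidean distance $\rho$ from $\mathbf x$, we compute one at distance $O(\rho\sqrt{K\log 2K})$ in a suitable $\ell_1$-type norm. The difficulty lies at the two ends of the observation window, where clustered sinusoids can concentrate their energy. There, two estimates balance:

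- At distance $\ell$ from an end, the signal is reproduced by a filter of energy $O(K/\sqrt{N\ell})$.
- A window covering the first $\ell$ samples can be built from $O(\sqrt{N/\ell})$ grid sinusoids.

Section 2 fixes notation and Section 3 constructs the filters. Section 4 gives the algorithms and their guarantees, and Section 5 discusses related work. The lemmas are proved in the appendices.

## 2. Background

We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$. Intervals of indices consist of integers. Products of vectors are entrywise, and $J$ denotes time reversal, $(J\mathbf x)[n]=\mathbf x[N-1-n]$.

### 2.1. Frequency-sparse signals

Let $\mathcal F_K$ be the set of signals (1), and let $\mathbf e(\omega)=N^{-1/2}(e^{j\omega n})_{0\le n<N}$. For an integer $c$, put $\Delta=2\pi/(cN)$. The DFT frame $\Psi(c)$ has columns $\mathbf e(d\Delta)$, $0\le d<cN$, and

$$\Sigma_{s,c}=\{\Psi(c)\theta:\|\theta\|_0\le s\}.$$

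This is the model of [3] with the inhibition switched off. It is invariant under $J$. Unless stated otherwise, $c\ge2$.

### 2.2. Restricted isometries

**Definition 1.** *Let $0<\alpha\le\beta$. A matrix $\Phi$ is an $(\alpha,\beta)$-embedding of a set $\mathcal U\subseteq\mathbb C^N$ if $\alpha\|\mathbf h\|_2\le\|\Phi\mathbf h\|_2\le\beta\|\mathbf h\|_2$ for all $\mathbf h\in\mathcal U$. Its distortion is $\kappa=\beta/\alpha$.*

For $\mathcal U=\Sigma_{s,c}$, $\alpha^2=1-\delta$ and $\beta^2=1+\delta$, this is the dictionary RIP of [10]. It concerns signals rather than coefficients, so the coherence of the frame does not prevent it from holding.

### 2.3. Filters and the Wiener norm

A filter is a finitely supported sequence $a$ on $\mathbb Z$. It acts by

$$(a\star b)[n]=\sum_ka[k]\,b[n+k].$$

Its symbol is $\sum_ka[k]e^{jk\omega}$. Composition of filters multiplies their symbols, and the norm of a filter as an operator on $\ell_2(\mathbb Z)$ is the maximum modulus of its symbol. Vectors in $\mathbb C^N$ are extended by zero unless we say otherwise.

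For $f\in\mathbb C^N$, define

$$\|f\|_A=\min\Big\{\sum_{d=0}^{cN-1}|b_d|:\ f[n]=\sum_{d=0}^{cN-1}b_de^{jd\Delta n}\ \text{ for }0\le n<N\Big\}.$$

The following standard properties are proved in Appendix A.

**Lemma 1.**

*(a) $\|fg\|_A\le\|f\|_A\|g\|_A$.*

*(b) If $a$ is supported in $(-N,N)$ and $b$ in $[0,N)$, then the restriction of $a\star b$ to $[0,N)$ satisfies $\|a\star b\|_A\le\|a\|_2\|b\|_2$.*

*(c) Let $1\le\ell\le N$ be an integer. If $f[n]=0$ for $n\ge\ell$, $|f|\le B$, and $|f[n+1]-f[n]|\le B/\ell$ for $0\le n<N-1$, then $\|f\|_A\lesssim B$.*

## 3. Filters for Frequency-Sparse Signals

In this section and in Section 4.1 we assume $N\ge64K$, which follows from the hypothesis of Theorem 1. Set $L=\lfloor N/10\rfloor$.

### 3.1. A one-sided annihilating filter

**Lemma 2.** *For any $\omega_1,\dots,\omega_K\in\mathbb R$ there is a polynomial $q(\zeta)=\sum_{n=0}^Lq_n\zeta^n$ that vanishes at each $e^{j\omega_k}$, satisfies $|q|\le1$ on the unit circle, and obeys*

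$$\big\|1-|q|^2\big\|_{L^2}^2\lesssim\frac KN,\qquad \|1-q\|_{L^2}^2\lesssim\frac{K^2}N,\tag{4}$$

$$\sum_{n\ge m}|q_n|^2\lesssim\frac K{\sqrt{Nm}}\qquad\text{for all }m\ge1.\tag{5}$$

*Here $L^2$ refers to normalized measure on the circle.*

The proof is in Appendix B. We obtain $q$ by spectral factorization from the Christoffel-function filter of Ostrovskii [13], where bounds of the type (4) also appear. The tail estimate (5) is what allows an RIP order nearly linear in $K$.

### 3.2. A multiscale reproducing filter bank

Let $\ell_0=\lceil N/(64K^2)\rceil$ and $\ell_p=2^p\ell_0$. Let $P\ge0$ be the largest integer with $\ell_P\le N/32$. Then

$$\ell_P>N/64,\qquad P+1\lesssim\log(2K).$$

Put $r_0=0$ and $r_p=\ell_p$ for $p\ge1$, and let $I_p=[2r_p,N-L)$. We use the weighted seminorms

$$\|f\|_{(p)}^2=\sum_{r_p\le n<N}(1+n/\ell_p)^{-1/4}|f[n]|^2 .$$

For each $n$, the sum of $(\ell_p/n)^{1/4}$ over those $p$ with $\ell_p\le n$ is bounded. Hence

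$$\sum_{p=0}^P\|f\|_{(p)}^2\lesssim\|f\|_2^2.\tag{6}$$

A *filter bank* $\varphi=(\varphi_0,\dots,\varphi_P)$ consists of filters $\varphi_p$ supported in $[-r_p,L]$. Its residual on $\mathbf z\in\mathbb C^N$ is the seminorm

$$R_\varphi(\mathbf z)=\Big(\sum_{p=0}^P\big\|\mathbf 1_{I_p}(\mathbf z-\varphi_p\star\mathbf z)\big\|_{(p)}^2\Big)^{1/2}.$$

This expression involves only samples with indices in $[0,N)$. We call the bank *admissible* if, for all $p$ and all $\mathbf z$,

$$\sum_k(1+|k|/\ell_p)^{1/4}|\varphi_p[k]|^2\le\frac{C_1K}{\sqrt{N\ell_p}},\qquad R_\varphi(\mathbf z)\le C_1\|\mathbf z\|_2 .\tag{7}$$

The constant $C_1$ is fixed by the next lemma, proved in Appendix C.

**Lemma 3.** *There is an absolute constant $C_1$ with the following property. For any $\omega_1,\dots,\omega_K\in\mathbb R$, some admissible bank $\varphi^\circ$ satisfies $\varphi_p^\circ\star v=v$ for every $p$ and every two-sided sequence $v[n]=\sum_kb_ke^{j\omega_kn}$.*

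## 4. Spectral Compressive Sensing without Inhibition

### 4.1. Recovery from an on-grid isometry

#### 4.1.1. A dictionary for the recovery error

We build windows that concentrate near $n=0$ and use few grid frequencies. Let $Y_m$ be the polynomial of degree $m-1$ defined by the Fejér kernel,

$$Y_m(\sin^2t)=\Big(\frac{\sin mt}{m\sin t}\Big)^2.$$

For $0\le p\le P$, set

$$m_p=1+\Big\lfloor\sqrt{N/(192\ell_p)}\Big\rfloor,\qquad G_p[n]=Y_{m_p}\Big(\frac{1+\sin\Delta n-\cos\Delta n}{\sqrt2\,\Delta N}\Big).$$

Then $G_p\in\Sigma_{k_p,c}$, where $k_p=2m_p-1\le3K$. Let $D$ be the matrix whose columns are

$$\frac{(G_p[n]e^{jd\Delta n})_{0\le n<N}}{\sqrt{k_p}\,\|G_p\|_2},\qquad 0\le p\le P,\quad0\le d<cN,$$

together with their time reversals. Since $m_P=1$, these include the columns of $\Psi(c)$. Thus

$$\|\mathbf h\|_D=\min\{\|\theta\|_1:D\theta=\mathbf h\}$$

is a norm, and it is invariant under $J$.

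We also need a partition of unity. Write $[t]_0^1=\min(1,\max(0,t))$, and put

$$\eta_0=1,\qquad\eta_p[n]=\Big[\frac n{\ell_p}-3\Big]_0^1\quad(1\le p\le P),\qquad\eta_{P+1}[n]=\Big[\frac12+\frac{2n+1-N}N\Big]_0^1 .$$

Let $\chi_p=\eta_p-\eta_{p+1}$ and $\chi=\sum_{p=0}^P\chi_p=1-\eta_{P+1}$. Then $|\chi_p|\le1$, the increments of $\chi_p$ are $O(1/\ell_p)$, and

$$\chi+J\chi=1,\qquad\operatorname{supp}\chi_p\subseteq[3r_p,48\ell_p)\cap[0,N-2L).\tag{8}$$

**Lemma 4.** *For every $f\in\mathbb C^N$, $\ \|\chi_pf\|_D\lesssim(N\ell_p)^{1/4}\|f\|_A$.*

The next lemma extends the embedding hypothesis to all vectors, at a cost measured by $\|\cdot\|_D$. We state it for general dictionaries so that it also applies in Section 4.2. Both lemmas are proved in Appendix D.

**Lemma 5.** *Let $\Phi$ be an $(\alpha,\beta)$-embedding of all linear combinations of at most $s$ elements of a set $\mathcal A\subset\mathbb C^N$. Let $D$ be a matrix of rank $N$ whose $l$th column has norm $k_l^{-1/2}$ and is a combination of at most $k_l\le s$ elements of $\mathcal A$. Put $\lambda=8\beta/\sqrt s$. Then, for all $\mathbf h\in\mathbb C^N$,*

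$$\alpha\|\mathbf h\|_2-\lambda\|\mathbf h\|_D\le\|\Phi\mathbf h\|_2\le\beta\|\mathbf h\|_2+\lambda\|\mathbf h\|_D .\tag{9}$$

#### 4.1.2. Structured approximation algorithm

Following the adaptive filtering approach to denoising [13, 14, 15], we fit a filter bank to the current estimate and then apply it to that estimate.

> **Algorithm 1. Structured approximation $\mathbb S(\mathbf z)$**
>
> *Inputs:* vector $\mathbf z$, sparsity $K$.
>
> 1. Find an admissible bank $\varphi$ minimizing $R_\varphi(\mathbf z)$.
> 2. Find an admissible bank $\varphi'$ minimizing $R_{\varphi'}(J\mathbf z)$.
> 3. Return $\mathbb S(\mathbf z)=\sum_p\chi_p(\varphi_p\star\mathbf z)+J\sum_p\chi_p(\varphi'_p\star J\mathbf z)$.

The first constraint in (7) is convex quadratic. The second bounds the spectral norm of a matrix that depends affinely on $\varphi$. Steps 1 and 2 are therefore semidefinite programs of size polynomial in $N$. Their feasible set is compact, and it is nonempty by Lemma 3.

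**Lemma 6.** *There is an absolute constant $C_2$ such that, for all $\mathbf x\in\mathcal F_K$ and $\mathbf z\in\mathbb C^N$,*

$$\|\mathbf x-\mathbb S(\mathbf z)\|_D\le C_2\sqrt{K\log(2K)}\;\|\mathbf x-\mathbf z\|_2 .\tag{10}$$

The proof is in Appendix E.

#### 4.1.3. Recovery algorithm

We alternate Algorithm 1 with a correction that uses the measurements. The correction is a square-root lasso [16] in the dictionary $D$, and hence a second-order cone program of size polynomial in $cN$ and $M$.

> **Algorithm 2. Spectral recovery by iterative filtering**
>
> *Inputs:* $\Phi$, $\mathbf y$, sparsity $K$, parameter $\lambda=8\beta/\sqrt s$.
>
> Initialize $\widehat{\mathbf x}_0=0$. For $i=1,2,\dots$:
>
> 1. $\mathbf u_i\leftarrow\mathbb S(\widehat{\mathbf x}_{i-1})$.
> 2. $\widehat{\mathbf x}_i\leftarrow$ a minimizer over $\mathbf x'$ of $\ \|\mathbf y-\Phi\mathbf x'\|_2+\lambda\|\mathbf x'-\mathbf u_i\|_D$.

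The algorithm does not need to know the noise level.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $c\ge2$, and let $\Phi$ be an $(\alpha,\beta)$-embedding of $\Sigma_{s,c}$ with distortion $\kappa$, where*

$$C\kappa^2K\log(2K)\le s\le N.$$

*Then, for every $\mathbf x\in\mathcal F_K$ and every $\mathbf n$, Algorithm 2 applied to $\mathbf y=\Phi\mathbf x+\mathbf n$ satisfies*

$$\|\mathbf x-\widehat{\mathbf x}_i\|_2\le3^{-i}\|\mathbf x\|_2+\frac3\alpha\|\mathbf n\|_2\qquad\text{for all }i\ge0.$$

*Proof.* Take $C=\max\{100,(48C_2)^2\}$, so that $N\ge64K$. Comparing $\widehat{\mathbf x}_i$ with $\mathbf x$ in step 2 gives

$$\|\mathbf y-\Phi\widehat{\mathbf x}_i\|_2+\lambda\|\widehat{\mathbf x}_i-\mathbf u_i\|_D\le\|\mathbf n\|_2+\lambda\|\mathbf x-\mathbf u_i\|_D .$$

Since $k_p\le3K\le s$, Lemma 5 applies with $\mathcal A$ the set of columns of $\Psi(c)$. Together with the triangle inequality, it yields

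$$\begin{aligned}\alpha\|\mathbf x-\widehat{\mathbf x}_i\|_2&\le\|\Phi(\mathbf x-\widehat{\mathbf x}_i)\|_2+\lambda\|\mathbf x-\widehat{\mathbf x}_i\|_D\\&\le2\|\mathbf n\|_2+2\lambda\|\mathbf x-\mathbf u_i\|_D .\end{aligned}$$

By Lemma 6,

$$\|\mathbf x-\widehat{\mathbf x}_i\|_2\le\frac2\alpha\|\mathbf n\|_2+16C_2\kappa\sqrt{\frac{K\log(2K)}s}\;\|\mathbf x-\widehat{\mathbf x}_{i-1}\|_2 .$$

The last coefficient is at most $1/3$. Iterating this inequality proves the theorem. □

The condition $s\le N$ excludes nothing of interest, because for $s\ge N$ the matrix embeds all of $\mathbb C^N$ and least squares suffices. Exact optimization is not needed either. If Algorithm 1 uses admissible banks within $\tau$ of the optimal value, and step 2 of Algorithm 2 is solved within $\alpha\tau$, the same proofs add $O(\tau)$ to the bound.

The guarantee extends to signals that are only close to frequency-sparse.

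**Corollary 1.** *Let $\Phi$ satisfy the hypothesis of Theorem 1. Let $\mathbf x=\mathbf x_K+\mathbf r$, where $\mathbf x_K\in\mathcal F_K$ and $\mathbf r=\sum_lb_l\mathbf e(\omega_l')$ is any finite sum of sinusoids. Then*

$$\|\mathbf x-\widehat{\mathbf x}_i\|_2\le3^{-i}\|\mathbf x_K\|_2+\frac3\alpha\|\mathbf n\|_2+(1+3\kappa)\|\mathbf r\|_2+\frac{C'}{\sqrt K}\sum_l|b_l|,$$

*where $C'$ is an absolute constant.*

*Proof.* Factor the nearest grid sinusoid out of $\mathbf e(\omega)$. Lemma 1(c) with $\ell=N$ then gives $\|\mathbf e(\omega)\|_D\le\sqrt N\|\mathbf e(\omega)\|_A\lesssim1$. Now apply Theorem 1 to $\mathbf x_K$ with noise $\mathbf n+\Phi\mathbf r$. Bound $\|\Phi\mathbf r\|_2$ by (9), and use $\lambda/\alpha\lesssim K^{-1/2}$. □

#### 4.1.4. Necessity of the hypotheses

The lower embedding bound is needed at order $2K$ by every decoder, on clustered supports as well as separated ones. Redundancy of the frame is also needed, since Theorem 1 fails for $c=1$ even when $K=1$.

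**Proposition 1.**

*(a) If some decoder achieves $\|\mathbf x-\widehat{\mathbf x}\|_2\le B\|\mathbf n\|_2$ for all $\mathbf x\in\mathcal F_K$ and all $\mathbf n$, then $\|\Phi\mathbf h\|_2\ge\|\mathbf h\|_2/B$ for all $\mathbf h\in\Sigma_{2K,c}$.*

*(b) If $\epsilon=\pi\sqrt s/\log N<1$, then some $(1-\epsilon,1+\epsilon)$-embedding of $\Sigma_{s,1}$ annihilates $\mathbf e(\pi/N)$.*

*Proof.* (a) Write $\mathbf h=\mathbf x-\mathbf x'$ with $\mathbf x,\mathbf x'\in\mathcal F_K$. The decoder must map $\Phi\mathbf x'$ to $\mathbf x'$. The same vector is a measurement of $\mathbf x$ with noise $-\Phi\mathbf h$, so $\|\mathbf h\|_2\le B\|\Phi\mathbf h\|_2$.

(b) Let $\mathbf x=\mathbf e(\pi/N)$ and $\theta=\Psi(1)^H\mathbf x$. Indexing the entries by $d=1,\dots,N$ modulo $N$, we have

$$|\theta[d]|=\frac1{N\sin(\pi(2d-1)/(2N))}\ge\frac1{\pi d}.$$

Thus $\|\theta\|_1\ge(\log N)/\pi$. Put $\mathbf f=\Psi(1)\operatorname{sign}(\theta)/\|\theta\|_1$ and $\Phi=I-\mathbf x\mathbf f^H$. Then $\Phi\mathbf x=0$, while $\|\Phi\mathbf h-\mathbf h\|_2=|\mathbf f^H\mathbf h|\le\epsilon\|\mathbf h\|_2$ on $\Sigma_{s,1}$. □

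### 4.2. Damped sinusoids

Let $\mathcal E_K\supseteq\mathcal F_K$ consist of the signals $\mathbf x[n]=\sum_{k=1}^Ka_k\zeta_k^n$ with arbitrary $\zeta_k\in\mathbb C\setminus\{0\}$. Let $D'$ have as columns the unit-norm multiples of

$$(e^{-n/2^p}e^{j\pi dn/N})_{0\le n<N},\qquad0\le p\le\lceil\log_2N\rceil,\quad0\le d<2N,$$

and their time reversals. Each column lies in $\mathcal E_1$.

For this model we replace Algorithm 1 by a weighted form of one step of Cadzow's method [17]. Let $H(\mathbf z)$ be the $\lceil N/2\rceil\times(\lfloor N/2\rfloor+1)$ matrix, indexed from zero, with entries

$$H(\mathbf z)_{kl}=\frac{\mathbf z[k+l]}{(k+1)^{1/4}(l+1)^{1/4}}.$$

For a matrix $Z$ of this size, define

$$Q(Z)[n]=\rho[n]\sum_{k+l=n}(k+1)^{1/4}(l+1)^{1/4}Z_{kl},\qquad\rho[n]=\frac{N-n}{(N+1)\min(n+1,N-n)}.$$

Writing $[Z]_K$ for a best rank-$K$ approximation in Frobenius norm, set

$$\mathbb S'(\mathbf z)=Q([H(\mathbf z)]_K)+JQ([H(J\mathbf z)]_K).$$

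The following lemma is proved in Appendix F.

**Lemma 7.** *For all $\mathbf x\in\mathcal E_K$ and $\mathbf z\in\mathbb C^N$, $\ \|\mathbf x-\mathbb S'(\mathbf z)\|_{D'}\lesssim\sqrt K\|\mathbf x-\mathbf z\|_2$.*

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $\Phi$ be an $(\alpha,\beta)$-embedding of $\mathcal E_s$, or only of $\{D'\theta:\|\theta\|_0\le s\}$, where $s\ge C\kappa^2K$. Then Algorithm 2, with $\mathbb S'$ and $D'$ in place of $\mathbb S$ and $D$, satisfies (3) for every $\mathbf x\in\mathcal E_K$ and every $\mathbf n$.*

*Proof.* Apply Lemma 5 with $\mathcal A$ the set of columns of $D'$ and all $k_l=1$. The proof of Theorem 1, with Lemma 7 in place of Lemma 6, then gives a contraction factor $O(\kappa\sqrt{K/s})$. This is at most $1/3$ for large enough $C$. □

### 4.3. Required number of CS measurements

Let $\Phi$ have i.i.d. Gaussian or Rademacher entries with mean zero and variance $1/M$, and fix a dictionary of $N'\ge s$ vectors. If $M\ge C(s\log(eN'/s)+t)$, then with probability at least $1-e^{-t}$ the matrix $\Phi$ is a $(\sqrt{0.9},\sqrt{1.1})$-embedding of all $s$-term combinations from the dictionary [10, 18].

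With $N'=2N$, the hypothesis of Theorem 1 therefore holds with

$$M=O\big(K\log(2K)\log(eN/K)+t\big),$$

provided that the required order $s$ is at most $N$. With $N'=O(N\log N)$, the hypothesis of Theorem 2 holds with $M=O(K\log N+t)$. In both cases one draw of $\Phi$ works for all signals.

## 5. Related Work and Extensions

*Redundant dictionaries.* The results closest to Theorem 1 are those that assume the dictionary RIP. The $\ell_1$-analysis bound of [10] contains the tail of the analysis coefficients. In a DFT frame this tail is nonzero even for one sinusoid, so the bound does not give exact recovery. Signal-space greedy methods [11, 12] give exact recovery of on-grid signals if near-optimal projections are available. Approximation-tolerant model-based CS [19] also relies on approximate projections. Lemma 6 avoids projection altogether. To our knowledge, Theorem 1 is the first efficient exact recovery guarantee for arbitrary supports in a redundant DFT frame under the dictionary RIP alone, and it covers off-grid signals too.

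*Grid-free recovery.* Atomic norm minimization recovers separated frequencies from random samples [4], or from $O(K\log N)$ Gaussian measurements [5]. Hankel matrix completion [6] assumes an incoherence condition. Cai, Qu, Xu and Ye [7] need no separation. They use $O(K\log^2N)$ Gaussian measurements with rescaled columns and bound the error in a weighted norm.

Wu, Cai, Xu and Yang [8, 9] give fast algorithms that use $O(\kappa_H^2K\log K\log^2N)$ such measurements, where $\kappa_H$ is the condition number of the signal's Hankel matrix. The deterministic theorem in [8] assumes a lifted RIP over all matrices of rank at most $4K$, with constant of order $1/(\kappa_H\sqrt K)$. That paper motivates the lifted RIP by noting that the dictionary RIP does not directly cover continuously valued frequencies. Theorem 1 shows that it does cover them at order $O(K\log2K)$, with no dependence on $\kappa_H$. Our iterations are more expensive than those of [8, 9].

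Algorithms for Fourier interpolation without a frequency gap [20, 21] choose their own sampling points, and so address a different problem. The square-root behavior at the boundary in (5) has a counterpart in Zhang's extrapolation bound [22].

*Sources of the techniques.* Fitting a reproducing filter by convex optimization, using the fact that its bias lies in the signal's own subspace, and treating the ends of the window at several scales all come from adaptive denoising [13, 14, 15]. Lemma 5 uses Maurey's empirical method [23], in the spirit of Oliveira's transfer principle [24]. Lemma 7 is a finite-interval relative of Peller's theorems on weighted Hankel matrices and Besov spaces [25].

## 6. Conclusions

An embedding of the on-grid signals of order $O(K\log2K)$, with bounded distortion and frame redundancy at least two, suffices for efficient and stable recovery of every sum of $K$ sinusoids. The grid is needed only in the hypothesis, and no inhibition is required. When the hypothesis includes damped sinusoids, order $O(K)$ suffices.

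We do not know whether the logarithm in Theorem 1 can be removed. Our estimates approximate the signal but need not themselves be sums of $O(K)$ sinusoids. We have not optimized the constants or tested the algorithms numerically.

## Appendix A. Proof of Lemma 1

Part (a) follows by multiplying two expansions. For the other parts, note that a sequence supported in $(-N,2N)$ agrees on $[0,N)$ with its periodization modulo $cN$, because $c\ge2$.

In (b), the sequence $a\star b$ has such a support. Up to a reflection, the Fourier coefficients of its periodization are products of the length-$cN$ DFTs of $a$ and $b$, divided by $cN$. Each of $a$ and $b$ is supported on at most $cN$ consecutive points. The Cauchy–Schwarz inequality and Parseval's identity give the claim.

In (c), extend $f$ beyond both ends of $[0,N)$ by linear ramps that reach zero in $\ell$ steps, and periodize. The result is bounded by $2B$, has increments at most $2B/\ell$, and has at most $3\ell$ nonzero entries per period. By Parseval's identity, its Fourier coefficients satisfy

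$$\sum_d|b_d|^2\big(1+\ell^2|1-e^{jd\Delta}|^2\big)\lesssim\frac{B^2\ell}{cN}.$$

Since $\sum_d(1+\ell^2|1-e^{jd\Delta}|^2)^{-1}\lesssim cN/\ell$, the Cauchy–Schwarz inequality gives $\sum_d|b_d|\lesssim B$. □

## Appendix B. Proof of Lemma 2

*Construction.* Let $v(\omega)=(e^{j\omega n})_{0\le n\le L}$, and let $\Pi$ be the orthogonal projector onto the span of $v(\omega_1),\dots,v(\omega_K)$. The trigonometric polynomial

$$T(\omega)=1-\frac{\|\Pi v(\omega)\|_2^2}{L+1}$$

has degree at most $L$, takes values in $[0,1]$, and vanishes at each $\omega_k$. The mean of $1-T$ is

$$\frac{\operatorname{rank}\Pi}{L+1}\le\frac{10K}N<\frac12.$$

By the Fejér–Riesz theorem, $T(\omega)=|q(e^{j\omega})|^2$ for a polynomial $q$ of degree at most $L$ with $q(0)>0$ and no zeros in the open unit disc. The first bound in (4) follows from $(1-T)^2\le1-T$.

Such a polynomial is an outer function. Thus $q=e^{-F}$, where

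$$F(\zeta)=\frac1{2\pi}\int_0^{2\pi}\frac{e^{jt}+\zeta}{e^{jt}-\zeta}\,u(t)\,dt,\qquad u=-\tfrac12\log T\ge0.\tag{B.1}$$

*The size of $u$.* The set $\{T<1/2\}$ is a finite union of open arcs, with $T=1/2$ at their endpoints. Call such an arc $I$ *long* if $|I|\ge1/(4L)$. Sums over $I$ below run over the long arcs. The bound on the mean of $1-T$ gives

$$\sum_I|I|\lesssim K/N.\tag{B.2}$$

By Bernstein's inequality, $|T'|\le L$. Hence $T\ge1/4$ outside the long arcs, and there $u\le2(1-T)$.

We claim that on each long arc

$$\mu_I:=\int_Iu\lesssim N|I|^2.\tag{B.3}$$

Let $t_0$ be an endpoint of $I$, and put $f(\zeta)=e^{-4L|I|}T(t_0+4|I|\zeta)$. Since $|T(t)|\le e^{L|\operatorname{Im}t|}$ for complex $t$, the entire function $f$ is bounded by one on the unit disc. Moreover,

$$-\log|f(0)|=\log2+4L|I|\lesssim L|I|.$$

Factoring out the zeros $b$ of $f$ in the disc, we obtain

$$-\log|f|=U+\sum_bg_b,\qquad g_b(\zeta)=\log\Big|\frac{1-\bar b\zeta}{\zeta-b}\Big|,$$

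where $U$ is harmonic and nonnegative.

The integral of each term over $[-1/4,1/4]$ is at most a constant times its value at zero. For $U$, and for $g_b$ with $|b|\ge1/2$, this follows from Harnack's inequality in the disc $|\zeta|<1/2$. For $|b|<1/2$, the integral is at most

$$\int_{-1/4}^{1/4}\log\frac2{|t-\operatorname{Re}b|}\,dt\lesssim1,$$

while $g_b(0)\ge\log2$. Therefore $\int_{-1/4}^{1/4}(-\log|f|)\lesssim L|I|$. Changing variables proves (B.3).

The second bound in (4) now follows from (B.2) and (B.3):

$$\|1-q\|_{L^2}^2\le2(1-q(0))\le2F(0)\lesssim\frac KN+N\Big(\sum_I|I|\Big)^2\lesssim\frac{K^2}N .$$

*The tail estimate.* Split (B.1) as $F=F_0+\sum_IF_I$, where $F_I$ is the contribution of the long arc $I$. We regard these as functions of the angle through their boundary values, which exist almost everywhere. Outside the long arcs $u^2\le4(1-T)$, so Parseval's identity gives $\|F_0\|_{L^2}^2\lesssim K/N$.

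For $h>0$, write $\delta_hg(\omega)=g(\omega+h)-g(\omega)$. Let $d(\omega)$ be the distance along the circle to the center of $I$. If $d(\omega)$ and $d(\omega+h)$ both exceed $|I|$, subtracting the kernels in (B.1) gives

$$|\delta_hF_I(\omega)|\lesssim\frac{\mu_Ih}{d(\omega)d(\omega+h)}\le\frac{\mu_Ih}{d(\omega)^2}+\frac{\mu_Ih}{d(\omega+h)^2}.$$

The remaining angles have measure at most $4|I|$. Using (B.3), we obtain

$$\int_0^{2\pi}\min(1,|\delta_hF_I|)\lesssim|I|+\sqrt{\mu_Ih}\lesssim|I|\,(1+\sqrt{Nh}).$$

For $\operatorname{Re}a,\operatorname{Re}b\ge0$ we have $|e^{-a}-e^{-b}|\le\min(2,|a-b|)$. Consequently,

$$|\delta_hq|^2\le2|\delta_hF_0|^2+8\sum_I\min(1,|\delta_hF_I|).$$

Integrating and using (B.2) gives

$$\sum_n|q_n|^2|e^{jnh}-1|^2\lesssim\frac KN\,(1+\sqrt{Nh}).$$

Average this over $h\in[0,2/m]$. For $n\ge m$, the average of $|e^{jnh}-1|^2$ is $2-(m/n)\sin(2n/m)\ge1$. This proves (5) for $m\le L$. For $m>L$ the left side of (5) is zero. □

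## Appendix C. Proof of Lemma 3

Let $q$ be given by Lemma 2. Put $\sigma_0=1$, and for $p\ge1$ let $\sigma_p$ be the Fejér mean

$$\sigma_p(\zeta)=\sum_{0\le n<\ell_p}(1-n/\ell_p)\,q_n\zeta^n.$$

Then $|\sigma_p|\le1$ on the unit circle. Define $\varphi_p^\circ$ to be the filter with symbol $1-\overline{\sigma_p}\,q$. It is supported in $[-r_p,L]$. Its symbol equals one at each $\omega_k$, which gives the reproducing property. It remains to verify (7).

*Energy.* For $p\ge1$, summing (5) over dyadic ranges gives

$$\|q-\sigma_p\|_{L^2}^2=\sum_n\min(1,n/\ell_p)^2|q_n|^2\lesssim\frac K{\sqrt{N\ell_p}}.$$

Since $1-\overline{\sigma_p}q=(1-|q|^2)+\overline{(q-\sigma_p)}\,q$, the first bound in (4) yields

$$\|\varphi_p^\circ\|_2^2\lesssim K/\sqrt{N\ell_p}.\tag{C.1}$$

This also holds for $p=0$. If $N\ge64K^2$, then $\ell_0\lesssim N/K^2$, and (C.1) follows from the second bound in (4). Otherwise $\ell_0=1$, and $\|1-q\|_{L^2}^2\le4\lesssim K/\sqrt N$.

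The coefficients of $\overline{\sigma_p}q$ at lags at least $m\ge1$ involve only those $q_n$ with $n\ge m$. Since $|\sigma_p|\le1$, it follows from (5) that

$$\sum_{k\ge m}|\varphi_p^\circ[k]|^2\lesssim K/\sqrt{Nm}.$$

Use (C.1) for $|k|\le\ell_p$, and the last bound with $m=2^b\ell_p$ for the remaining dyadic ranges. The weighted sum in (7) is then at most a constant times

$$\frac K{\sqrt{N\ell_p}}\Big(1+\sum_{b\ge0}2^{b/4}2^{-b/2}\Big)\lesssim\frac K{\sqrt{N\ell_p}}.$$

*Residual.* Let $z'$ be the result of applying the filter with symbol $q$ to $\mathbf z$. Then $\|z'\|_2\le\|\mathbf z\|_2$, and $z'$ does not depend on $p$. The sequence $\mathbf z-\varphi_p^\circ\star\mathbf z$ is obtained from $z'$ by the filter with symbol $\overline{\sigma_p}$. This filter is a contraction supported in $[-r_p,0]$.

For $p\ge1$ and $b\ge2$, the output energy on $I_p\cap[b\ell_p,(b+1)\ell_p)$ is therefore at most the energy of $z'$ on $[(b-1)\ell_p,(b+1)\ell_p)\cap[r_p,N)$. On the latter set, the weight $(1+n/\ell_p)^{-1/4}$ varies by a factor of at most two. Summing over $b$ gives

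$$\|\mathbf 1_{I_p}(\mathbf z-\varphi_p^\circ\star\mathbf z)\|_{(p)}\lesssim\|z'\|_{(p)}.$$

For $p=0$ this is immediate. By (6), $R_{\varphi^\circ}(\mathbf z)\lesssim\|z'\|_2\le\|\mathbf z\|_2$. □

## Appendix D. Proofs of Lemmas 4 and 5

*Proof of Lemma 4.* Let $\xi[n]$ be the argument of $Y_{m_p}$ in the definition of $G_p$. For $0\le t\le\pi$,

$$1+\sin t-\cos t=2\sin\tfrac t2\,\big(\cos\tfrac t2+\sin\tfrac t2\big)\ge\frac{2t}\pi,$$

and the derivative of the left side has modulus at most $\sqrt2$. Since $\Delta N\le\pi$, we obtain

$$\frac n{3N}\le\xi[n]\le\frac nN,\qquad|\xi[n+1]-\xi[n]|\le\frac1N.$$

On $[0,1]$ we have $Y_m(0)=1$ and $0\le Y_m(\xi)\le\min(1,1/(m^2\xi))$. Markov's polynomial inequality gives $|Y_m'|\le2(m-1)^2$ on this interval. By construction,

$$(m_p-1)^2\le\frac N{192\ell_p}\le m_p^2.$$

The first inequality shows that the increments of $G_p$ are at most $1/(96\ell_p)$, so $1/2\le G_p[n]\le1$ for $n\le48\ell_p$. The second shows that $G_p[n]\lesssim\min(1,\ell_p/n)$, so $\|G_p\|_2^2\lesssim\ell_p$. Also $k_p\lesssim\sqrt{N/\ell_p}$.

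Define $\chi_p/G_p$ to be zero wherever $\chi_p$ vanishes. This vector is bounded, has increments $O(1/\ell_p)$, and vanishes for $n\ge48\ell_p$. Lemma 1(c), with $\ell=\min(48\ell_p,N)$, gives $\|\chi_p/G_p\|_A\lesssim1$.

Finally, expand $(\chi_p/G_p)f$ in grid sinusoids and multiply by $G_p$. By Lemma 1(a),

$$\|\chi_pf\|_D\le\sqrt{k_p}\,\|G_p\|_2\,\|(\chi_p/G_p)f\|_A\lesssim(N\ell_p)^{1/4}\|f\|_A.\qquad\square$$

*Proof of Lemma 5.* Assume $\mathbf h\ne0$. Write $\mathbf h=\sum_l\theta_l\mathbf d_l$, where the $\mathbf d_l$ are columns of $D$, all $\theta_l$ are nonzero, and $W=\sum_l|\theta_l|=\|\mathbf h\|_D$. Let $B_l$ be independent Bernoulli variables with means

$$\pi_l=\min\Big(1,\frac{s|\theta_l|}{4Wk_l}\Big),$$

and put $\mathbf h'=\sum_l(B_l/\pi_l)\theta_l\mathbf d_l$. Then

$$\mathbb E\sum_lB_lk_l\le\frac s4,\qquad\mathbb E\|\mathbf h-\mathbf h'\|_2^2\le\sum_{l:\,\pi_l<1}\frac{|\theta_l|^2}{\pi_lk_l}\le\frac{4W^2}s.$$

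Since $k_l\le s$, we have $\|\Phi\mathbf d_l\|_2\le\beta\|\mathbf d_l\|_2$. The same computation gives $\mathbb E\|\Phi(\mathbf h-\mathbf h')\|_2^2\le4\beta^2W^2/s$.

Each of these three random variables exceeds four times its bound with probability at most $1/4$. Hence some realization $\mathbf h'$ is a combination of at most $s$ elements of $\mathcal A$ and satisfies

$$\|\mathbf h-\mathbf h'\|_2\le4W/\sqrt s,\qquad\|\Phi(\mathbf h-\mathbf h')\|_2\le4\beta W/\sqrt s.$$

Applying the embedding hypothesis to $\mathbf h'$ and using $\alpha\le\beta$ gives (9). □

## Appendix E. Proof of Lemma 6

*A local estimate.* Let $a$ be a filter supported in $[-r_p,L]$ that satisfies the first inequality in (7). Let $f$ be supported in $[r_p,N)$. We claim that

$$\|\chi_p(a\star f)\|_D\lesssim\sqrt K\,\|f\|_{(p)}.\tag{E.1}$$

For integers $b\ge-1$, let $a^{(b)}$ be the restriction of $a$ to $[b\ell_p,(b+1)\ell_p)$, and let $f^{(b)}$ be the restriction of $f$ to $[b\ell_p,(b+49)\ell_p)$. On the support of $\chi_p$, the sequence $a\star f$ equals $g=\sum_ba^{(b)}\star f^{(b)}$. By Lemma 1(b) and the Cauchy–Schwarz inequality,

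$$\|g\|_A\le\Big(\sum_b(b+2)^{1/4}\|a^{(b)}\|_2^2\Big)^{1/2}\Big(\sum_b(b+2)^{-1/4}\|f^{(b)}\|_2^2\Big)^{1/2}.$$

On the support of $a^{(b)}$ we have $b+2\le2(1+|k|/\ell_p)$. On the support of $f^{(b)}$ we have $1+n/\ell_p\le49(b+2)$, and each $n$ belongs to at most $49$ of these supports. Hence

$$\|g\|_A\lesssim\sqrt K\,(N\ell_p)^{-1/4}\|f\|_{(p)}.$$

Lemma 4 now gives (E.1).

*The fitted bank.* Put $\mathbf h=\mathbf x-\mathbf z$. Let $\varphi$ be the bank found in step 1 of Algorithm 1, and let $\varphi^\circ$ be the bank of Lemma 3 for the frequencies of $\mathbf x$. Since $R_{\varphi^\circ}(\mathbf x)=0$, optimality and (7) imply

$$R_\varphi(\mathbf x)\le R_\varphi(\mathbf z)+R_\varphi(\mathbf h)\le R_{\varphi^\circ}(\mathbf z)+C_1\|\mathbf h\|_2\le2C_1\|\mathbf h\|_2.\tag{E.2}$$

Let $\widetilde x$ be the extension of $\mathbf x$ to $\mathbb Z$ by formula (1), and set $v_p=\widetilde x-\varphi_p\star\widetilde x$. On $I_p$, the sequence $v_p$ agrees with $\mathbf x-\varphi_p\star\mathbf x$. It is also a combination of the same $K$ sinusoids as $\mathbf x$, so $v_p=\varphi_p^\circ\star v_p$.

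By (8), if $n\in\operatorname{supp}\chi_p$ and $k\in[-r_p,L]$, then $n+k\in I_p$. On the support of $\chi_p$ we therefore have

$$\mathbf x-\varphi_p\star\mathbf z=\varphi_p^\circ\star(\mathbf 1_{I_p}v_p)+\varphi_p\star(\mathbf 1_{I_p}\mathbf h).$$

Apply (E.1) to both terms and sum over $p$. The Cauchy–Schwarz inequality, (6) and (E.2) give

$$\begin{aligned}\Big\|\chi\mathbf x-\sum_p\chi_p(\varphi_p\star\mathbf z)\Big\|_D&\lesssim\sqrt K\sum_p\big(\|\mathbf 1_{I_p}v_p\|_{(p)}+\|\mathbf h\|_{(p)}\big)\\&\lesssim\sqrt{K(P+1)}\,\big(R_\varphi(\mathbf x)+\|\mathbf h\|_2\big)\\&\lesssim\sqrt{K\log(2K)}\,\|\mathbf h\|_2 .\end{aligned}$$

The same estimate holds for $J\mathbf x\in\mathcal F_K$, $J\mathbf z$ and $\varphi'$. Since $\mathbf x=\chi\mathbf x+J(\chi J\mathbf x)$ and $\|\cdot\|_D$ is invariant under $J$, adding the two estimates proves (10). □

## Appendix F. Proof of Lemma 7

We use Lemma 1 with $c=2$.

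*Reduction to low rank.* The $n$th antidiagonal of $H(\mathbf x)$ has $\min(n+1,N-n)$ entries. Hence $Q(H(\mathbf x))[n]=\frac{N-n}{N+1}\mathbf x[n]$, and

$$\mathbf x=Q(H(\mathbf x))+JQ(H(J\mathbf x)).$$

By convexity of the integrand below,

$$\sum_{k+l=n}\frac1{\sqrt{(k+1)(l+1)}}\le\int_0^{n+2}\frac{dt}{\sqrt{t(n+2-t)}}=\pi.$$

Thus $\|H(\mathbf h)\|_F\le\sqrt\pi\|\mathbf h\|_2$ for all $\mathbf h$.

For $\mathbf x\in\mathcal E_K$, the matrix $H(\mathbf x)$ has rank at most $K$. It follows that $Z=H(\mathbf x)-[H(\mathbf z)]_K$ has rank at most $2K$ and Frobenius norm at most $2\sqrt\pi\|\mathbf x-\mathbf z\|_2$. Its nuclear norm therefore satisfies $\|Z\|_*\lesssim\sqrt K\|\mathbf x-\mathbf z\|_2$. The same holds after time reversal. By the singular value decomposition, it suffices to prove

$$\|Q(uv^T)\|_{D'}\lesssim\|u\|_2\|v\|_2.\tag{F.1}$$

*Rank one.* Put $a[k]=(k+1)^{1/4}u[k]$ and $b[k]=(k+1)^{1/4}v[k]$. Then $Q(uv^T)=\rho\,(a*b)$, where $*$ denotes convolution.

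For $0\le p\le\lceil\log_2N\rceil$, let $\psi_p[n]$ be the piecewise linear hat function of $n+1$ with nodes $2^{p-1},2^p,2^{p+1}$ and peak value one. These functions sum to one on $[0,N)$. Note that

$$\rho[n]=\max\Big\{\frac1{n+1}-\frac1{N+1},\ \frac1{N+1}\Big\}.$$

Hence $f_p[n]=\psi_p[n]\rho[n]e^{n/2^p}$ is $O(2^{-p})$, has increments $O(4^{-p})$, and vanishes for $n\ge2^{p+1}$. Lemma 1(c) gives $\|f_p\|_A\lesssim2^{-p}$.

Let $a_p$ and $b_p$ be the restrictions of $a$ and $b$ to $[0,2^{p+1})$. Then

$$Q(uv^T)[n]=\sum_pe^{-n/2^p}f_p[n]\,(a_p*b_p)[n].$$

The vector $(e^{-n/2^p})_n$ has norm $O(2^{p/2})$. Lemma 1(a), together with Lemma 1(b) applied to the reflection of $a_p$, gives

$$\|Q(uv^T)\|_{D'}\lesssim\sum_p2^{-p/2}\|a_p\|_2\|b_p\|_2 .$$

Finally,

$$\sum_p2^{-p/2}\|a_p\|_2^2=\sum_k|u[k]|^2\sqrt{k+1}\sum_{p:\,2^{p+1}>k}2^{-p/2}\lesssim\|u\|_2^2,$$

and likewise for $b$. The Cauchy–Schwarz inequality proves (F.1). □
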